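# Stochastic trust-region methods with Fisher–Barzilai–Borwein steplengths select global minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of the TRishBB methods of Bellavia, Morini and Yousefi builds its Barzilai–Borwein steplength from the empirical Fisher matrix instead of the Hessian. We ask which minimizers of a nonconvex function this quotient selects when it is applied to the batch that produced it. For Gaussian gradient noise with anisotropic, state-dependent covariance, the covariance form of the quotient gives the long-run distribution $\exp(-\frac m\alpha(f-f_*+o(1)))$, where $m$ is the batch size and $\alpha$ scales the steps. The iterates therefore concentrate on global minimizers, which can fail for constant steplengths. No other analytic steplength formula has this property. For finite sums in which the sampling noise dominates the gradient, the empirical Fisher quotient obeys the same law up to an explicit error, and a logarithmic correction removes the error. The finite-sum methods use no function values, full gradients, injected noise or preconditioner.

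**Keywords:** finite-sum minimization, stochastic trust-region methods, Barzilai–Borwein method, empirical Fisher matrix, large deviations.

## 1. Introduction

Our subject is the problem
$$
\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x), \tag{1}
$$
where $f$ is nonconvex and only mini-batch gradients are available. The TRish method [5, 6] controls stochastic gradient steps through a trust-region radius that depends on the norm of the sampled gradient. Bellavia, Morini and Yousefi [4] combined this radius with Barzilai–Borwein (BB) steplengths [3]. Their third variant, TRishBB_v3, rests on the quotient
$$
\frac{s^Ts}{s^Ty},\qquad y=\frac1{|F|}FF^Ts, \tag{2}
$$
where $s$ is a displacement and the $|F|$ columns of $F$ are stochastic gradients. The empirical Fisher matrix $FF^T/|F|$ stands in for the Hessian.

In general this matrix measures noise and not curvature [14]. On a nonconvex problem, the noise decides in which well the iterates spend their time. It is therefore natural to ask: *which minimizers does the quotient (2) select?*

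We show that, applied to the batch from which it is computed, it selects the global ones. Rescaling each step by this one scalar compensates for the whole covariance matrix. The long-run distribution then follows, on the exponential scale, the Gibbs law of $f$ itself.

- For Gaussian noise the law is exact (Theorem 3.3), and the BB quotient is the only analytic formula that produces it (Theorem 3.4).
- For noise-dominated finite sums, a corrected quotient computed from the batch gives the exact law (Theorem 3.5). The uncorrected quotient (2) gives it up to an error proportional to a signal-to-noise ratio (Theorem 3.6).

These are long-run statements for small steps and large batches, and we give no mixing times. They do not cover TRishBB_v3 as implemented in [4], where the quotient is smoothed and used at later iterations. Section 4.2 shows why the delay matters.

Section 2 defines the algorithms and Section 3 analyses them. Section 4 gives two examples and Section 5 concludes. Technical proofs are in the appendices.

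**Notations.** $\|\cdot\|$ is the Euclidean norm and $B(x,r)$ is an open ball. $\mathbb P_x$ and $\mathbb E_x$ refer to the iteration started at $x$, and $PV(x)=\mathbb E_x[V(x_1)]$.

### 1.1. Related works and motivations

For nonconvex functions, the analyses in [4, 5, 6] bound the average squared gradient norm. They bound the optimality gap under the Polyak–Łojasiewicz condition, which excludes non-global local minimizers.

The closest work is that of Azizian, Iutzeler, Malick and Mertikopoulos [2]. They prove that the stochastic gradient (SG) method with a constant steplength concentrates on the minimizers of an energy that depends on both $f$ and the noise. These need not be global minimizers of $f$; see also [12]. We show that a scalar steplength can make the energy equal to $f$. Their analysis allows non-isolated critical points and a fixed batch size, whereas we assume isolated critical points and large batches.

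Known ways of obtaining a Gibbs law or global convergence add noise [9, 18], add thermostat variables [8], or precondition with the inverse covariance [1, 15]. For a quadratic model with constant covariance, Mandt, Hoffman and Blei [15] found the best constant scalar steplength, which is inversely proportional to the trace of the covariance. By Theorem 3.4, no steplength of that kind gives the Gibbs law for anisotropic noise. We know of no earlier scalar rule that does.

Our proof uses the Freidlin–Wentzell idea of watching the process near the critical points [10], but it needs no large deviation principle for paths. The corrected quotient uses the duality familiar from empirical likelihood [17] and from bandit problems [11]. The use of accumulated Fisher matrices in secant pairs goes back to [13].

## 2. Stochastic Trust-Region-ish Algorithms with Fisher Steplengths

We treat two sampling models together. In each, a batch of size $m$ is described by a random vector $q$ and produces a gradient estimate $g=g(x,q)$. A function $\mathcal I(q)$ measures how unlikely the batch is.

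*Gaussian model.* Here $q\sim\mathcal N(0,m^{-1}I)$ and
$$
g=\nabla f(x)+\Sigma(x)^{1/2}q,\qquad \mathcal I(q)=\tfrac12\|q\|^2,
$$
where $\Sigma$ is continuous and $0\prec\Sigma(x)\preceq G^2I$.

*Finite-sum model.* The $\nabla f_i$ are continuous and $\|\nabla f_i\|\le G$. We draw $m$ independent uniform indices, and $q_i$ is the fraction of them equal to $i$. For $q$ in the probability simplex,
$$
g=\sum_iq_i\nabla f_i(x),\qquad \mathcal I(q)=\sum_iq_i\log(Nq_i).
$$
We put $\xi_i=\nabla f_i(x)-\nabla f(x)$ and $\Sigma(x)=\frac1N\sum_i\xi_i\xi_i^T$.

A *rule* is a function $\theta(x,q)$, defined and continuous where $g\ne0$, and bounded below by a positive constant.

> **Algorithm 1: TRishF**
>
> Fix $x_0$, a batch size $m$, positive numbers $\alpha,\gamma,R$, and a rule $\theta$. For $k=0,1,\dots$:
>
> 1. Draw an independent batch $q_k$ and set $g_k=g(x_k,q_k)$. If $g_k=0$, set $x_{k+1}=x_k$ and skip steps 2–4.
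> 2. Set $\mu_k=\alpha\,\theta(x_k,q_k)$ and $\Delta_k=\alpha\min\{\gamma\|g_k\|,R\}$.
> 3. Let $p_k$ minimize $g_k^Tp+\|p\|^2/(2\mu_k)$ subject to $\|p\|\le\Delta_k$.
> 4. Set $x_{k+1}=x_k+p_k$.

The radius is that of TRish without the case of large gradients. For bounded gradients, that case never occurs if the parameter $\gamma_2$ of [4] is small. Solving the subproblem gives
$$
x_{k+1}=x_k+\alpha\,d(x_k,q_k),\qquad d=-\min\{\theta,\gamma,R/\|g\|\}\,g. \tag{3}
$$
With $d=0$ where $g=0$, the map $d$ is continuous and $\|d\|\le R$. We study three rules.

### 2.1. TRishF_cov

In the Gaussian model we take the BB quotient of the pair $s=-g$, $y=\Sigma(x)s$:
$$
\theta^{\rm cov}=\frac{2\|g\|^2}{g^T\Sigma(x)g}. \tag{4}
$$
The factor 2 only normalizes the exponent in the Gibbs law.

### 2.2. TRishF_emp

In the finite-sum model, let $F$ hold the $m$ sampled gradients and let $s=-g$. Twice the quotient (2) is
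$$
\theta^{\rm emp}=\frac{2\|g\|^2}{\sum_iq_i\,(g^T\nabla f_i(x))^2}. \tag{5}
$$
Both (4) and (5) are at least $2/G^2$.

### 2.3. TRishF_log

The corrected rule uses the same scalar products $g^T\nabla f_i(x)$ over the batch. It solves a convex problem in two variables:
$$
\theta^{\log}=\max\Big\{t\ge0:\ \exists\,\zeta>0,\ \ \zeta\ge2Gt\|g\|,\ \ \sum_iq_i\log\big(\zeta+t\,g^T\nabla f_i(x)\big)\ge\zeta-1\Big\}. \tag{6}
$$
If we set $\zeta=1$ and expand the logarithm to second order, the last constraint becomes $t\le\theta^{\rm emp}$. Lemma A.1 shows that (6) is a rule.

## 3. Convergence Analysis

**Assumption 3.1.** The function $f$ is coercive, with minimum value $f_*$ and $L$-Lipschitz gradient. It has finitely many critical points $z_1,\dots,z_{n_c}$, and $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$.

Fix $\ell>\max_if(z_i)$ and let $D=\{f<\ell\}$. Put
$$
\sigma(x)^2=\lambda_{\min}(\Sigma(x)),\qquad \rho=\sup_{x\in D}\frac{G\|\nabla f(x)\|}{\sigma(x)^2}.
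$$

**Assumption 3.2.** We have $\inf_D\sigma>0$. In the finite-sum model, moreover, $\rho\le1/10$.

This assumption always holds in the Gaussian model. For finite sums some restriction is unavoidable. If every $\nabla f_i^T\nabla f$ is positive on a level set around a local minimizer, no short step along $-g$ can cross that set.

We write $\beta=m/\alpha$. Unless stated otherwise, limits are taken along an arbitrary sequence with $\alpha\to0$ and $m\to\infty$, with no relation imposed between the two. The symbol $\pi$ denotes any invariant probability measure of (3) for the current $(\alpha,m)$.

The *Gibbs law* holds if, for every open set $E$ that meets $D$,
$$
\beta^{-1}\log\pi(E)\to-\big(\inf_Ef-f_*\big).
$$
The method *selects global minimizers* if, for every $x_0$,
$$
\lim_{\alpha\to0,\ m\to\infty}\ \limsup_{K\to\infty}\ \frac1K\sum_{k<K}\mathbb E[f(x_k)]=f_*.
$$

### 3.1. Analysis of Calibrated Rules

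For $0<\kappa_1\le\kappa_2$, a rule is *$(\kappa_1,\kappa_2)$-calibrated* if the following conditions hold.

**(C1)** For all $x\in D$ and all $q$, $\ \mathcal I(q)\ge\kappa_1\nabla f(x)^Td(x,q)$.

**(C2)** For each noncritical $x\in D$ there is a $q$ with $0<\mathcal I(q)\le\kappa_2\nabla f(x)^Td(x,q)$.

The first condition bounds from below the cost of raising $f$. The second says that some batch nearly attains the bound.

In both models,
$$
\|g-\nabla f\|^2\le2G^2\mathcal I(q), \tag{7}
$$
by Pinsker's inequality in the finite-sum case. Since $-\nabla f^Tg\le\|g-\nabla f\|^2/4$, every rule satisfies
$$
\nabla f(x)^Td(x,q)\le\tfrac12\gamma G^2\,\mathcal I(q)\qquad\text{for all }x\in\mathbb R^n. \tag{8}
$$

The proofs of the next two lemmas are in Appendix B. In the first, we put $\kappa_0=\min\{\kappa_1,2/(\gamma G^2)\}$ and
$$
\tilde f=\min\{f,\ \ell+(\kappa_0/\kappa_1)(f-\ell)\},
$$
so that $\tilde f=f$ on $D$ and $\tilde f\geq\ell$ elsewhere.

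**Lemma 3.1.** *Let Assumption 3.1 and (C1) hold, and normalize $f_*=0$. Let $\mathcal B\subset D$ be an open neighborhood of the critical points, let $0<\lambda<\kappa_1$, and put $V=e^{\lambda\beta\tilde f}$. Eventually the following statements hold.*

*(i) $PV\le V/2$ outside $\mathcal B$, and $PV\le e^mV$ everywhere.*

*(ii) $\sup_k\mathbb E_x[V(x_k)]<\infty$ for every $x$, and invariant measures exist. They satisfy $\pi(\mathcal B)\to1$ and $\int V\,d\pi\le2e^m\int_{\mathcal B}V\,d\pi$.*

*(iii) Let $T=\min\{k\ge1:x_k\in\mathcal B\}$. For $x\in\mathcal B$ and $h<\ell$,*
$$
\mathbb P_x\Big(\sup_{0\le k\le T}f(x_k)\ge h\Big)\le e^me^{-\lambda\beta(h-f(x))}.
$$

By (8), the lemma applies to every rule for some $\kappa_1$. So invariant measures always exist for small $\alpha$ and large $m$.

For lower bounds, let $T_E=\min\{k\ge0:x_k\in E\}$ and $\phi_E(x)=\mathbb E_x[e^{-T_E}]$. Since $\phi_E(x)\le\sum_ke^{-k}\mathbb P_x(x_k\in E)$, we have
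$$
\int\phi_E\,d\pi\le2\pi(E). \tag{9}
$$
Define the cost of moving from $x$ to $y$ by
$$
S(x,y)=\sup_{r>0}\ \limsup_{x'\to x}\ \big(-\beta^{-1}\log\phi_{B(y,r)}(x')\big),
$$
where the upper limit is taken jointly in $x'$ and along the sequence $(\alpha,m)$.

**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold.*

*(i) For $x\in D$, any $q$, and $v=d(x,q)$, both $S(x,x+tv)$ and $S(x-tv,x)$ are at most $t\,\mathcal I(q)+o(t)$ as $t\downarrow0$.*

*(ii) Given $\varepsilon>0$, every sufficiently small ball $B_i$ centered at $z_i$ has the following property. For each $y$ and each open $E\ni y$, eventually $\inf_{B_i}\phi_E\ge e^{-\beta(S(z_i,y)+\varepsilon)}$.*

*(iii) Assume (C2). Let $\mathcal C$ be a connected component of $\{f<h\}$, where $h\le\ell$, and let $y\in\overline{\mathcal C}\cap D$. There are critical points $z,z'\in\mathcal C$ with*
$$
S(z,y)\le\kappa_2\big(f(y)-f(z)\big),\qquad S(y,z')=0.
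$$

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, let the rule be $(\kappa_1,\kappa_2)$-calibrated, and put $\omega=n_c(\kappa_2-\kappa_1)(\ell-f_*)$. For every open $E$ that meets $D$,*
$$
\limsup\Big|\beta^{-1}\log\pi(E)+\kappa_1\big(\inf_Ef-f_*\big)\Big|\le\omega. \tag{10}
$$
*If $\kappa_1(f(z_i)-f_*)>\omega$ whenever $f(z_i)>f_*$, the method selects global minimizers.*

*Proof.* Take $f_*=0$ and put $\delta=(\kappa_2-\kappa_1)\ell$. Fix a small $\varepsilon>0$ and let $\lambda=\kappa_1-\varepsilon$. Choose disjoint balls $B_i\subset D$ as in Lemma 3.2(ii), on each of which $f$ oscillates by at most $\varepsilon$. Put $\mathcal B=\bigcup_iB_i$ and
$$
\eta_i=\pi(B_i)\,e^{\kappa_1\beta f(z_i)}.
$$
We show that the $\eta_i$ are comparable by balancing the flow of probability between the balls. Note that $e^m=e^{o(\beta)}$.

*Step 1: balance.* Split the indices into nonempty classes $A$ and $A'$, and write $B_A=\bigcup_{i\in A}B_i$. For the stationary chain, let
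$$
\Phi(A,A')=\mathbb P_\pi(x_0\in B_A,\ T<\infty,\ x_T\in B_{A'}).
$$
Along a trajectory, passages from $B_A$ to $B_{A'}$ alternate with passages back. The expected numbers of those starting before time $K$ are $K\Phi(A,A')$ and $K\Phi(A',A)$, and they differ by at most one. Hence $\Phi(A,A')=\Phi(A',A)$.

Let $h_A<\ell$ be the critical value given by Lemma A.2. That lemma and Lemma 3.2(iii) provide $i\in A$ and $i'\in A'$ with
$$
f(z_i)\le h_A,\qquad S(z_i,z_{i'})\le\kappa_2\big(h_A-f(z_i)\big).
$$
Indeed, if the critical point $z$ of Lemma A.2 has class $A'$, we climb to it from the adjacent component. If it has class $A$, we descend from it into that component at zero cost.

If $x_0\in B_A$ and $x_k\in B_{A'}$, a passage starts at one of the first $k$ times. As $\sum_kke^{-k}<1$, it follows that $\int_{B_A}\phi_{B_{A'}}\,d\pi\le\Phi(A,A')$. By Lemma 3.2(ii),
$$
\Phi(A,A')\ge\big(\min_A\eta\big)\,e^{-\beta(\kappa_1h_A+\delta+\varepsilon)}.
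$$

Now consider a passage from $B_j$ to $B_{j'}$, with $j\in A'$ and $j'\in A$. By Lemma A.2, the polygonal line $z_j,x_0,\dots,x_T,z_{j'}$ reaches the level $h_A$. On a segment $[x_k,x_{k+1}]$, the function $f$ exceeds its larger endpoint value by at most $L\alpha^2R^2/8$. Hence eventually $\max_{k\le T}f(x_k)\ge h_A-\varepsilon$, and Lemma 3.1(iii) gives
$$
\Phi(A',A)\le\big(\max_{A'}\eta\big)\,e^{-\beta(\kappa_1h_A-O(\varepsilon))}.
$$
Therefore $\min_A\eta\le e^{\beta(\delta+O(\varepsilon))}\max_{A'}\eta$.

*Step 2: normalization.* Apply this inequality with $A$ indexing the $k$ largest of the $\eta_i$, for $k=1,\dots,n_c-1$. We obtain
$$
\max_i\eta_i\le e^{\beta((n_c-1)\delta+O(\varepsilon))}\min_i\eta_i.
$$
At a global minimizer, $\eta_i\le1$. By Lemma 3.1(ii), $1\le\int V\,d\pi\le e^{O(\varepsilon)\beta}\max_i\eta_i$. Consequently
$$
|\log\eta_i|\le\beta\big((n_c-1)\delta+O(\varepsilon)\big),\qquad\int V\,d\pi\le e^{\beta(\omega+O(\varepsilon))}. \tag{11}
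$$

*Step 3: conclusion.* Markov's inequality and (11) give the upper bound on $\pi(E)$ in (10). For the lower bound, let $y\in E\cap D$. Lemma 3.2(iii) with $h=\ell$ gives a $z_i$ with $S(z_i,y)\le\kappa_2(f(y)-f(z_i))$. By (9) and Lemma 3.2(ii),
$$
2\pi(E)\ge\eta_i\,e^{-\beta(\kappa_1f(y)+\delta+\varepsilon)}.
$$
Using (11), letting $\varepsilon\to0$ and minimizing over $y$ proves (10).

Under the last hypothesis, (11) gives $\pi(B_i)\to0$ whenever $f(z_i)>0$ and $\varepsilon$ is small. Since $\pi(\mathcal B)\to1$, the function $f$ tends to $0$ in $\pi$-probability. By (11) and Jensen's inequality, $\int e^{\lambda\tilde f}d\pi$ is bounded. Hence $\int f\,d\pi\to0$.

Finally, fix $(\alpha,m)$. The bound on $\mathbb E[V(x_k)]$ makes the averaged laws of the iterates tight, with $f$ uniformly integrable. Their limit points are invariant because $d$ is continuous. This proves the last claim. ∎

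**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, the Gibbs law holds if and only if the rule is $(1,1)$-calibrated.*

*Proof.* Sufficiency follows from Theorem 3.1. Conversely, assume the Gibbs law and take $f_*=0$. Applying (9) to small balls gives $f(y)-f(x)\le S(x,y)$ for $x,y\in D$. Lemma 3.2(i) then yields (C1) with $\kappa_1=1$.

Suppose that (C2) with $\kappa_2=1$ fails at a noncritical $y\in D$. Then $\nabla f(y)^Td(y,q)<\mathcal I(q)$ for all $q$, because the left side is negative when $\mathcal I(q)=0$. The map $d$ is bounded and continuous, and $\mathcal I$ is continuous with compact sublevel sets. So there are $c,r>0$ such that
$$
\nabla f(x)^Td(x,q)\le\mathcal I(q)-c
$$
for all $q$ and all $x\in B(y,2r)\subset D$. We may assume that the closure of this ball contains no critical point.

Take $\lambda\in[\frac12,1)$. Let $\mathcal B$ consist of balls around the critical points that avoid $B(y,2r)$ and on which $f$ oscillates by at most $\varepsilon$. By (15) and (17) in Appendix B, eventually $PV\le e^{-cm/3}V$ on $B(y,2r)$. Put
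$$
\chi(x)=\frac c{6R}\max\{r-\|x-y\|,0\}.
$$
One step changes $\beta\chi$ by at most $cm/6$. Once $\alpha R<r$, a step starting outside $B(y,2r)$ does not change it. Thus $Ve^{\beta\chi}$ also satisfies Lemma 3.1(i), and the proof of part (ii) gives
$$
\int Ve^{\beta\chi}\,d\pi\le2e^m\int_{\mathcal B}V\,d\pi.
$$
By the Gibbs law, the right side is at most $e^{\beta(\varepsilon+o(1))}$ and the left side is at least $e^{\beta(\chi(y)-(1-\lambda)f(y)-o(1))}$. Since $\chi(y)>0$ does not depend on $\varepsilon$ or $\lambda$, this is impossible for small $\varepsilon$ and $\lambda$ near 1. ∎

### 3.2. Analysis with Gaussian Gradients

From now on we write $a=\nabla f(x)$. The following condition keeps the trust region from blocking the cheapest ascent:
$$
\gamma\ge4/\inf_D\sigma^2,\qquad R\ge3\rho/G. \tag{12}
$$

**Theorem 3.3.** *In the Gaussian model, under Assumption 3.1 and (12), TRishF_cov obeys the Gibbs law and selects global minimizers.*

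*Proof.* We verify $(1,1)$-calibration. Let $\theta=\theta^{\rm cov}$. Since $\Sigma^{1/2}q=g-a$ and $\theta\,g^T\Sigma g=2\|g\|^2$, expanding the square gives
$$
\mathcal I(q)+\theta\,a^Tg=\tfrac12\big\|q-\theta\,\Sigma^{1/2}g\big\|^2. \tag{13}
$$
The vector $d$ lies on the segment from $0$ to $-\theta g$, so (C1) follows.

For (C2), apply Lemma A.3 with $\Psi(w)=\frac12w^T\Sigma w$ to obtain $w$ and $\nu$, and take $q=\Sigma^{1/2}w$. Then $g=a+\Sigma w=\nu w$ and $\nu\|w\|^2=\frac12w^T\Sigma w$, so $\theta=1/\nu$. By (12), $\gamma\ge1/\nu$ and $R\ge\|w\|$. Hence $d=-w$ and $a^Td=\mathcal I(q)>0$. ∎

Now consider any continuous formula $\Theta(g,\Sigma)$, defined for $g\ne0$ and $\Sigma\succ0$, that is bounded below by a positive constant for each fixed $\Sigma$. Call $\Theta$ *exact at $\Sigma$* if the Gibbs law holds for $f(x)=\frac12\|x\|^2$ with constant covariance $\Sigma$, for every $\ell$ and all sufficiently large $\gamma$ and $R$.

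**Theorem 3.4.** *Let $\Theta$ be exact at $\Sigma$.*

*(i) For all $g\ne0$, $\ \Theta(g,\Sigma)\le2\|g\|^2/g^T\Sigma g$.*

*(ii) If $\lambda_{\max}(\Sigma)<2\lambda_{\min}(\Sigma)$, equality holds for all $g\ne0$.*

*(iii) If $\Theta(g,\Sigma)$ does not depend on $g$, then $\Sigma$ is a multiple of the identity.*

*In particular, (4) is the only real-analytic formula that is exact at every $\Sigma$.*

*Proof.* Write $\theta(g)=2\|g\|^2/g^T\Sigma g$ and $\Gamma(g)=g-\theta(g)\Sigma g$. Note that $g^T\Gamma(g)=-\|g\|^2$. The right side of (13) vanishes exactly when $a=\Gamma(g)$. By Theorem 3.2, the rule $\Theta$ is $(1,1)$-calibrated.

Given $g\ne0$, consider the point $x=a=\Gamma(g)$, with $\ell,\gamma,R$ large. The batch that produces $g$ has $\mathcal I(q)=-\theta(g)a^Tg>0$ and $d=-\Theta(g,\Sigma)g$. So (C1) gives (i).

At any $x=a\ne0$, (C2) provides a batch $q'$ whose gradient $g'$ satisfies
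$$
0<\mathcal I(q')\le-\Theta(g',\Sigma)\,a^Tg'\le-\theta(g')\,a^Tg'\le\mathcal I(q').
$$
Therefore $\Gamma(g')=a$ and $\Theta(g',\Sigma)=\theta(g')$.

For (ii) it now suffices to show that $\Gamma$ is injective. Suppose $\Gamma(g)=a$, and put $\nu=1/\theta(g)\le\lambda_{\max}/2<\lambda_{\min}$. Then $g=-\nu(\Sigma-\nu I)^{-1}a$. In an eigenbasis of $\Sigma$, the relation $g^T\Sigma g=2\nu\|g\|^2$ reads
$$
\sum_ia_i^2\,\frac{\lambda_i-2\nu}{(\lambda_i-\nu)^2}=0.
$$
The $i$-th fraction has derivative $-2\nu/(\lambda_i-\nu)^3<0$. So $a$ determines $\nu$, and hence $g$.

In case (iii), part (i) gives $\Theta\le2/\lambda_{\max}$. Then $g'$ is an eigenvector for $\lambda_{\max}$, and so is $a=\Gamma(g')=-g'$. Since $a$ is arbitrary, $\Sigma=\lambda_{\max}I$.

The last assertion follows from (ii), by analytic continuation when $n\ge2$. ∎

### 3.3. Analysis with Finite-Sum Gradients

We use the entropy inequality, a consequence of Jensen's inequality:
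$$
\sum_iq_i\varphi_i\le\mathcal I(q)+\log\frac1N\sum_ie^{\varphi_i}\qquad(\varphi\in\mathbb R^N). \tag{14}
$$

**Theorem 3.5.** *In the finite-sum model, under Assumptions 3.1, 3.2 and (12), TRishF_log obeys the Gibbs law and selects global minimizers.*

*Proof.* Let $(t,\zeta)$ be optimal in (6). The numbers $\zeta+t\,g^T\nabla f_i$ are positive for all $i$, including indices that were not sampled. Applying (14) to their logarithms gives
$$
\zeta-1\le\mathcal I(q)+\log(\zeta+t\,a^Tg)\le\mathcal I(q)+\zeta+t\,a^Tg-1.
$$
Thus $\mathcal I(q)\ge-\theta^{\log}a^Tg$, and (C1) holds with $\kappa_1=1$.

For (C2), take $w,\nu,q$ from Lemma A.4, so that $g=\nu w$. Put $t=1/\nu$ and $\zeta=1-a^Tw=1+\mathcal I(q)$. Then
$$
\zeta+t\,g^T\nabla f_i=1+w^T\xi_i=Nq_i,
$$
so the logarithmic constraint in (6) holds with equality. Also $2Gt\|g\|=2G\|w\|\le6\rho<\zeta$. Hence $\theta^{\log}\ge1/\nu$. By (12), $d=-sw$ with $s\ge1$, and so $a^Td\ge\mathcal I(q)>0$. Theorem 3.1 now applies with $\omega=0$. ∎

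**Theorem 3.6.** *In the finite-sum model, let Assumptions 3.1, 3.2 and (12) hold, with $\rho\le1/50$ and $R\le1/G$. For TRishF_emp and every open $E$ that meets $D$,*
$$
\limsup\Big|\beta^{-1}\log\pi(E)+\inf_Ef-f_*\Big|\le29\,n_c\,\rho\,(\ell-f_*).
$$
*If every critical value other than $f_*$ exceeds $f_*+21\,n_c\,\rho\,(\ell-f_*)$, the method selects global minimizers.*

*Proof.* We show that the rule is calibrated with $\kappa_1=1/(1+11\rho)$ and $\kappa_2=1/(1-7\rho)$. Both claims then follow from Theorem 3.1, because $1-\kappa_1\le11\rho$, $\ \kappa_2-\kappa_1\le18\rho$ and $(\kappa_2-\kappa_1)/\kappa_1\le21\rho$.

*Condition (C1).* Write $\mathcal I=\mathcal I(q)$. We may assume $a^Td>\mathcal I$, which forces $\mathcal I>0$. Put
$$
Y_i=\frac{g^T\nabla f_i}{\|g\|},\qquad t=-\frac{a^Tg}{\|g\|}>0,\qquad M=\frac1N\sum_iY_i^2,\qquad\epsilon=G\sqrt{\frac{2\mathcal I}M}.
$$
Since $M\ge\sigma^2$, we have $Gt\le\rho M$. Also $\mathcal I<a^Td\le Rt\le t/G$. Hence $\epsilon^2\le2\rho$ and $\epsilon\le1/5$.

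We use (14) twice. First take $\varphi_i=-sY_i^2$ with $s=\epsilon/G^2$. The bounds $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $|Y_i|\le G$ give
$$
\sum_iq_iY_i^2\ge M-\frac{\mathcal I}s-\frac{sG^2M}2=M(1-\epsilon).
$$
Next take $\varphi_i=sY_i$ with $1/s=G/3+\sqrt{M/(2\mathcal I)}$. The bound $e^{sY_i}\le1+sY_i+s^2Y_i^2/(2-2sG/3)$ gives
$$
\|g\|+t\le\frac{\mathcal I}s+\frac M{2(1/s-G/3)}=\sqrt{2M\mathcal I}\,(1+\epsilon/6).
$$
By (5),
$$
\mathcal I<a^Td\le\frac{2\|g\|\,t}{M(1-\epsilon)}.
$$
Inserting the bound on $\|g\|$ yields $\epsilon\le4\rho(1+\epsilon/6)/(1-\epsilon)\le5.2\rho$. Using $4\|g\|t\le(\|g\|+t)^2$ instead, we get
$$
a^Td\le\frac{(1+\epsilon/6)^2}{1-\epsilon}\,\mathcal I\le(1+2\epsilon)\,\mathcal I\le(1+11\rho)\,\mathcal I.
$$

*Condition (C2).* Take $w,\nu,q,\tau$ from Lemma A.4 and put $W=w^T\Sigma w$. Then
$$
2\nu\|w\|^2=2\big(W-\mathcal I(q)\big)\ge\frac{1-2\tau}{1-\tau}\,W.
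$$
Since $Nq_i\le1+\tau$ and $\|a\|\le\rho\sigma$,
$$
\sum_iq_i(w^T\nabla f_i)^2\le(1+\tau)\big(W+(a^Tw)^2\big)\le(1+\tau)(1+\rho^2)W.
$$
As $\tau\ge\rho$, these bounds give $\nu\,\theta^{\rm emp}\ge1-2\tau\ge1-7\rho$. By (12), $d=-sw$ with $s\ge1-7\rho$. Hence $a^Td\ge(1-7\rho)\,\mathcal I(q)>0$. ∎

## 4. Examples

### 4.1. A problem on which a constant steplength selects the wrong minimizer

Let $\varphi:\mathbb R\to\mathbb R$ be smooth, with bounded first and second derivatives, and let it satisfy Assumption 3.1. Suppose its only critical points are $-1,0,1$, with values $0,2,1$ respectively. Choose $b\in(0,1)$ with $\varphi(b)=7/4$. Let $\sigma:\mathbb R\to[1,2]$ be smooth, equal to 2 on $(-\infty,0]$ and to 1 on $[b,\infty)$. Take $N=2$ and
$$
f_1'=\varepsilon\varphi'+\sigma,\qquad f_2'=\varepsilon\varphi'-\sigma,\qquad f=\varepsilon\varphi.
$$
With $\ell=3\varepsilon$ and $G=3$ we have $\rho=O(\varepsilon)$. For small $\varepsilon$, Theorems 3.5 and 3.6 show that both finite-sum rules select the global minimizer $-1$.

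Now consider SG, $x_{k+1}=x_k-\alpha g_k$. Define $U$ by $U'=2f'/\sigma^2$. Then SG is Algorithm 1 for the finite sum with derivatives $U'\pm2/\sigma$, with the rule $\theta=\sigma^2/2$ and an inactive trust region. With $v=2q_1-1$,
$$
U'd=-\frac{2f'(f'+v\sigma)}{\sigma^2}\le\frac{v^2}2\le\mathcal I(q).
$$
The first inequality is an equality at $v=-2f'/\sigma$, and there $\mathcal I(q)\le v^2/(2-2|v|)$. So the rule is $(1,1+O(\varepsilon))$-calibrated for $U$, and Theorem 3.1 applies with $\omega=O(\varepsilon^2)$. Since
$$
U(0)-U(-1)=\varepsilon,\qquad U(0)-U(1)\ge3\varepsilon/2,
$$
SG concentrates at the non-global minimizer $+1$ for every small $\varepsilon$.

### 4.2. The effect of a delay

Suppose that each step uses the quotient (4) of the previous batch. Take $\Sigma=\operatorname{diag}(\kappa,1)$ with $\kappa\ge1$, freeze $\nabla f=e_1$, and let the trust region be inactive.

A batch whose gradient is a tiny multiple of $e_2$ costs about $1/(2\kappa)$ and sets the next quotient to 2. A following batch with $g=-(2\kappa-1)e_1$ costs $2\kappa$ and gives $\nabla f^Td=4\kappa-2$. If these two batches alternate, the ascent exceeds the total cost as soon as $\kappa>(1+\sqrt2)/2$.

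Thus (C1) with $\kappa_1=1$ fails even on average for the delayed quotient. This is why Algorithm 1 applies the quotient to its own batch.

## 5. Conclusion

The BB quotient of the Fisher matrix has a role that does not depend on approximating the Hessian. It makes the cheapest way of raising $f$ cost exactly the amount by which $f$ rises, for every point and noise covariance. The long-run distribution is then governed by $f$ alone. This is exact for Gaussian noise, where it characterizes the quotient among analytic formulas, and it is exact for noise-dominated finite sums after the correction (6).

The long-run distribution of the delayed and smoothed rule in TRishBB_v3 remains open, as does the case of a singular covariance.

## Appendix A. Some intermediate results

**Lemma A.1.** *The maximum in (6) is attained, is continuous where $g\ne0$, and is at least $1/(2G^2)$.*

*Proof.* Put $r=t\|g\|$ and $Y_i=g^T\nabla f_i/\|g\|\in[-G,G]$. The constraints are $\zeta>0$, $\ 0\le r\le\zeta/(2G)$, and the concave constraint $\sum_iq_i\log(\zeta+rY_i)\ge\zeta-1$.

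They imply $\log(3\zeta/2)\ge\zeta-1$, which confines $\zeta$ to a fixed compact subset of $(0,\infty)$. So the maximum is attained and is upper semicontinuous in $(q,Y)$.

Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the point $\zeta=1$, $r=\|g\|/(2G^2)$ is feasible and satisfies the concave constraint strictly. This gives the lower bound. Proper convex combinations of this point with an optimal one also satisfy that constraint strictly, which gives lower semicontinuity. ∎

**Lemma A.2.** *Under Assumption 3.1, split the critical points into two nonempty classes $A$ and $A'$. There is a critical value $h_A$ such that no component of $\{f<h_A\}$ contains points of both classes. Moreover, some critical point $z$ with $f(z)=h_A$ lies in the closure of a component whose critical points belong to the other class.*

*Proof.* Call $h$ separating if no component of $\{f<h\}$ meets both classes. Let $h_A$ be the supremum of the separating levels. It is finite, and it is itself separating because paths are compact. Each component of $\{f<h_A\}$ contains a minimizer of $f$ over that component. So there are finitely many components, and each has a class.

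Let $Z$ be the union of the closures of the components of class $A$ and the critical points of class $A$ at level $h_A$. Define $Z'$ likewise. These compact sets cover $\{f\le h_A\}$.

If they were disjoint, they would have disjoint open neighborhoods. For $h$ slightly above $h_A$, these neighborhoods would cover $\{f<h\}$, and that set would contain no new critical point. Then $h$ would be separating, a contradiction.

Hence there is a point $z\in Z\cap Z'$, and necessarily $f(z)=h_A$. Near a noncritical point at this level, $\{f<h_A\}$ is connected by the implicit function theorem. So $z$ is critical. Since it lies in both $Z$ and $Z'$, it is in the closure of a component of the other class. ∎

**Lemma A.3.** *Let $a\ne0$, let $\Sigma\succ0$ have smallest eigenvalue $\sigma^2$, and let $\Psi$ be continuous on the ball $\|w\|\le3\|a\|/\sigma^2$, with*
$$
\tfrac38\,w^T\Sigma w\le\Psi(w)\le\tfrac34\,w^T\Sigma w.
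$$
*There are $w\ne0$ in this ball and $\nu\ge\sigma^2/4$ such that $a+\Sigma w=\nu w$ and $\Psi(w)=-a^Tw$.*

*Proof.* We follow the curve of solutions of the trust-region subproblem [16]. Let $w(\nu)=-(\Sigma-\nu I)^{-1}a$ for $0\le\nu<\sigma^2$. If this curve is bounded, it converges as $\nu\uparrow\sigma^2$. In that case we continue it along an eigenvector for $\sigma^2$, keeping $\nu=\sigma^2$.

We obtain a continuous unbounded curve of nonzero solutions of $a+\Sigma w=\nu w$. It starts inside the ball at $-\Sigma^{-1}a$, where $\Psi(w)+a^Tw\le-\frac14w^T\Sigma w<0$. Where it first meets the boundary, $\Psi(w)+a^Tw\ge\frac18\|a\|\|w\|>0$. So $\Psi(w)=-a^Tw$ at an intermediate point. There $\nu\|w\|^2=w^T\Sigma w-\Psi(w)\ge\sigma^2\|w\|^2/4$. ∎

**Lemma A.4.** *In the finite-sum model, under Assumption 3.2, let $x\in D$ be noncritical and put $\tau=3\rho(1+\rho)$. There are $\nu\ge\sigma(x)^2/4$ and $w$, with $\|w\|\le3\rho/G$ and $|w^T\xi_i|\le\tau$, such that $q_i=(1+w^T\xi_i)/N$ satisfies*
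$$
g=a+\Sigma w=\nu w,\qquad 0<\mathcal I(q)=-a^Tw\le\frac{w^T\Sigma w}{2(1-\tau)}.
$$

*Proof.* Since $\sigma\le G$, we have $\|a\|\le\rho G$ and $\|\xi_i\|\le(1+\rho)G$. On the ball of Lemma A.3, therefore, $\|w\|\le3\rho/G$ and $|w^T\xi_i|\le\tau<1/3$. As $\sum_i\xi_i=0$, the vector $q$ is a probability vector, $g=a+\Sigma w$, and
$$
\mathcal I(q)=\frac1N\sum_i\psi(w^T\xi_i),\qquad\psi(t)=(1+t)\log(1+t)-t.
$$
Since $\psi''(t)=1/(1+t)$, Taylor's formula places $\mathcal I(q)$ between $w^T\Sigma w/(2+2\tau)$ and $w^T\Sigma w/(2-2\tau)$. Now apply Lemma A.3 with $\Psi(w)=\mathcal I(q)$. ∎

## Appendix B. Proofs from Section 3

Both models satisfy, as $m\to\infty$,
$$
\mathbb E\,e^{\lambda m\mathcal I(q)}=e^{o(m)}\qquad(0<\lambda<1), \tag{15}
$$
$$
\mathbb P(\|q-\bar q\|<r)\ge e^{-m(\mathcal I(\bar q)+o(1))}\qquad(\bar q\text{ and }r>0\text{ fixed}). \tag{16}
$$
In the Gaussian model these follow by direct computation. For finite sums they follow from the method of types [7, Section 2.1]: there are at most $(m+1)^N$ possible frequency vectors $\bar q$, and each has probability between $(m+1)^{-N}e^{-m\mathcal I(\bar q)}$ and $e^{-m\mathcal I(\bar q)}$.

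### B.1. Proof of Lemma 3.1

Let $b(x)=1$ on $D$ and $b(x)=\kappa_0/\kappa_1$ elsewhere. Since $\tilde f$ is a concave function of $f$,
$$
\beta\big(\tilde f(x_1)-\tilde f(x)\big)\le m\,b(x)\,\nabla f(x)^Td+\tfrac12m\alpha LR^2. \tag{17}
$$
By (C1) and (8), $\kappa_1b\,\nabla f^Td\le\mathcal I$ everywhere. So (15) gives $PV\le e^{o(m)}V$, uniformly in $x$.

Outside $\mathcal B$, the norm $\|\nabla f\|$ is bounded away from zero. By (7), there is $c_1>0$ such that $\mathcal I(q)\le c_1$ implies $\|g-\nabla f\|\le\|\nabla f\|/2$ there. Since $\theta$ is bounded below, this in turn implies $b\,\nabla f^Td\le-c_2$ for some $c_2>0$.

Fix $\lambda'\in(\lambda/\kappa_1,1)$. Distinguishing the cases $\mathcal I\le c_1$ and $\mathcal I>c_1$, we find that outside $\mathcal B$
$$
\lambda b\,\nabla f^Td\le\lambda'\mathcal I-2c,\qquad 2c=\min\{\lambda c_2,\ (\lambda'-\lambda/\kappa_1)c_1\}.
$$
By (15) and (17), eventually $PV\le e^{-cm}V$ outside $\mathcal B$. This proves (i).

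It follows that $PV\le V/2+C$ and $P^kV\le2^{-k}V+2C$, where $C=e^m\sup_{\mathcal B}V$. The averaged laws of the iterates are therefore tight. Their limit points are invariant because $d$ is continuous.

For an invariant $\pi$ and any $M>0$,
$$
\int\min\{V,M\}\,d\pi\le\int\min\{2^{-k}V+2C,\,M\}\,d\pi.
$$
Letting $k\to\infty$ and then $M\to\infty$ shows that $V$ is integrable. Integrating (i) gives the moment bound in (ii). By Jensen's inequality, the expected increment of $\log V$ is at most $-cm$ outside $\mathcal B$ and at most $o(m)$ inside. Its integral with respect to $\pi$ is zero, so $\pi(\mathcal B)\to1$.

Finally, $V(x_{\min\{k,T\}})$, $k\ge1$, is a nonnegative supermartingale with mean at most $e^mV(x)$. The maximal inequality gives (iii) when $f(x)<h$. Otherwise (iii) is trivial. ∎

### B.2. Proof of Lemma 3.2

Clearly $S\ge0$ and $S(x,x)=0$. The strong Markov property gives the triangle inequality for $S$.

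*Local steering.* We claim that each $x\in D$ has a neighborhood $O$ and a constant $C$ such that, for every $r'>0$, eventually
$$
\phi_{B(y,r')}(x')\ge e^{-C\beta\|x'-y\|}\qquad\text{for all }x',y\in O. \tag{18}
$$

For each unit vector $u$, some $q$ gives $u^Tg<0$, and hence $u^Td(x,q)>0$. This is clear in the Gaussian model. For finite sums, take $q_i=(1-u^T\xi_i/(2G))/N$, which gives $u^Tg\le\|a\|-\sigma^2/(2G)<0$.

By compactness and continuity, there are $c,r>0$ and finitely many $q^l$ with the following property. For each unit vector $u$, some $l$ satisfies $u^Td\ge c$ on $B(x,3r)\times B(q^l,r)$.

Let $O=B(x,r)$. While $\|y-x_k\|\ge\alpha R^2/c$, choose the $l$ that corresponds to the direction of $y-x_k$. If $q_k\in B(q^l,r)$, expanding the square gives
$$
\|y-x_{k+1}\|\le\|y-x_k\|-\alpha c/2.
$$
Such iterates stay in $B(x,3r)$, and at most $2\|x'-y\|/(\alpha c)$ steps are needed. By (16), each step has conditional probability at least $e^{-m(1+\max_l\mathcal I(q^l))}$. Since eventually $\alpha R^2/c<r'$, this proves (18).

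By (18) and the triangle inequality, $S$ is finite and continuous on $\mathcal C\times\mathcal C$ for every connected open $\mathcal C\subset D$.

*Part (i).* Given $\varepsilon>0$, choose $r$ such that $B(x,r)\subset O$ and $\|d-v\|\le\varepsilon$ on $B(x,r)\times B(q,r)$. Let $t$ be small and let $y\in\{x,\,x-tv\}$.

Start close to $y$, and require the first $\lfloor t/\alpha\rfloor$ batches to lie in $B(q,r)$. The iterates then stay in $B(x,r)$ and end within $2\varepsilon t$ of $y+tv$. By (16), this event has probability at least $e^{-\beta t(\mathcal I(q)+o(1))}$, and the discount factor is $e^{-o(\beta)}$. Finishing with (18) gives
$$
S(y,y+tv)\le t\,\mathcal I(q)+2C\varepsilon t.
$$

*Part (ii).* Take the radius of $B_i$ so small that $B_i$ lies in the neighborhood $O$ of $z_i$ and the exponent in (18), with target $z_i$, is at most $\beta\varepsilon/2$ on $B_i$. By the definition of $S$, there is $r'>0$ such that eventually $\phi_E\ge e^{-\beta(S(z_i,y)+\varepsilon/2)}$ on $B(z_i,r')$. The strong Markov property gives the claim.

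*Part (iii).* First let $y\in\mathcal C$. The set $Z=\mathcal C\cap\{f\le f(y)\}$ is compact. For $\varepsilon>0$, let $z$ minimize
$$
\Lambda(x)=S(x,y)+(\kappa_2+\varepsilon)f(x)
$$
over $Z$. Suppose that $z$ is noncritical. Take $q$ from (C2) and put $v=d(z,q)$. Then $\nabla f(z)^Tv>0$, so $z-tv\in Z$ for small $t>0$. By part (i),
$$
\Lambda(z-tv)\le\Lambda(z)+t\big(\mathcal I(q)-(\kappa_2+\varepsilon)\nabla f(z)^Tv\big)+o(t)<\Lambda(z),
$$
a contradiction. So $z$ is critical, and $\Lambda(z)\le\Lambda(y)$ gives $S(z,y)\le(\kappa_2+\varepsilon)(f(y)-f(z))$. Since there are finitely many critical points, we may let $\varepsilon\to0$.

To find $z'$, minimize $S(y,x)+\varepsilon f(x)$ over $Z$. At a noncritical point, the batch with $\mathcal I(q)=0$ gives a descent direction of zero cost. So the minimizer is again critical, and we let $\varepsilon\to0$.

For $y\in\partial\mathcal C\cap D$, approximate $y$ from within $\mathcal C$. Pass to a subsequence on which $z$ and $z'$ are constant, and use (18). ∎
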